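\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\vSW}{v_{\mathsf{SW}}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\dev}{\mathsf{dev}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

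\title{Informed mediators: Tight price of anarchy for Bayes correlated equilibria in resource games with independent types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mediator who observes the players' types can implement any Bayesian solution, also called a Bayes correlated equilibrium. The usual smoothness bounds on the price of anarchy (PoA) can fail for these outcomes, even when types are independent. We prove an extension theorem that covers them. For games with independent types that are built additively from resources with negative externalities, an inequality on a single resource bounds the PoA for Bayesian solutions and their coarse variants. The bound is exact for every family of resources on which one user can take the place of several.

We evaluate the worst-case PoA in the classical models, always with independent types. For valid utility games whose welfare is a sum of concave functions of resource loads, including coverage, it is exactly $0.3623\ldots$, a constant defined by the Dickman distribution. For affine congestion games, the familiar constants $5/2$ (unweighted) and $2.618\ldots$ (weighted) are replaced by an explicit constant in $(3.13,3.16)$ and by $3.2768\ldots$. For polynomial latencies of degree $d$ with non-negative coefficients, the PoA is $((1+o(1))d/\ln\ln d)^{d+1}$, compared with $((1+o(1))d/\ln d)^{d+1}$ for Bayes--Nash equilibria. For arbitrary monotone submodular welfare, we show that valid and basic utility games have the same worst-case PoA. Its value lies between $0.316$ and $0.363$ and remains open.
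\end{abstract}

\tableofcontents

\section{Introduction}

A navigation service knows where its users are going, and a platform knows which tasks its workers can perform. Such a mediator need not ask for the players' types, and its advice to one player can depend on the types of all the others. The outcomes that it can sustain are the \emph{Bayesian solutions} of the game \citep{Forges93}. They are also exactly the outcomes of Bayes--Nash equilibria in which the players receive arbitrary additional signals \citep{BM16}. A bound on the price of anarchy (PoA) for Bayesian solutions is therefore a welfare guarantee that needs no assumption about what players know of each other.

With complete information, mediators do not worsen the worst case in the classical models. Smoothness arguments give the same bounds for Nash and correlated equilibria \citep{Rou15a}, and these bounds extend to Bayes--Nash equilibria with independent types \citep{Rou15b,Syr12}. \citet{Fujii25} discovered that the extension stops short of Bayesian solutions. In valid utility games with independent types, the classical guarantee of $1/2$ holds if the mediator must elicit the types. If the mediator observes them, the PoA lies somewhere between $(1-1/\rme)/2\approx0.316$ and $0.441$.

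This raises a general question: what replaces smoothness when the mediator is informed, and what becomes of the classical constants? We answer it for games composed of resources, in which types determine the available actions.

The source of the loss is simple. In the standard Bayesian argument, each player guesses the others' types and deviates to their own part of the resulting optimum. The optimum may send exactly one player to a resource while, for the realized types, several players each think that they are likely to be that player. An informed mediator sees where these deviations would concentrate and congests exactly those resources. The PoA is governed by the fluctuations of this \emph{interim load}, and we determine how large they can be.

\begin{table}[t]
\caption{Worst-case PoA with independent types. The last column is proved here and also holds for coarse Bayesian solutions. Welfare ratios are at most $1$, and cost ratios are at least $1$. The previous bounds for Bayesian solutions in the first two rows were $[0.316,0.441]$.}
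\label{table}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|cc}
& Bayes--Nash equilibria & Bayesian solutions\\
\hline
Valid utility, load-concave & $1/2$ & $\alpha=0.3623\ldots$\\
Valid utility, submodular & $1/2$ & $\in[\frac{1-1/\rme}{2},\alpha]$\\
Congestion, unweighted affine & $5/2$ & $\beta\in(3.13,3.16)$, see \eqref{eq:beta}\\
Congestion, weighted affine & $2.618\ldots$ & $\frac{3\rme-2+\sqrt{5\rme^2-4\rme}}{2(\rme-1)}=3.2768\ldots$\\
Congestion, degree $d$ & $\bigl(\frac{(1+o(1))d}{\ln d}\bigr)^{d+1}$ & $\bigl(\frac{(1+o(1))d}{\ln\ln d}\bigr)^{d+1}$
\end{tabular}
\end{table}

\subsection{Our contribution}

All results assume finitely many players, types, and actions, and independent types. They are summarized below and in \Cref{table}.

\begin{itemize}
\item We introduce \emph{informed smoothness}, a condition on one resource, and prove that it bounds the PoA for coarse Bayesian solutions. For \emph{mergeable} resources, on which one user can take the place of several, every guarantee that holds for all games over the family has such a proof (\Cref{thm:main}).
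\item For valid utility games with load-concave welfare, the PoA is exactly $\alpha=0.3623\ldots$ (\Cref{thm:valid}). This class contains weighted coverage, facility location, and the transportation, volunteer, and wireless applications of \citet{Fujii25}.
\item The matching examples are basic utility games. This answers the question of \citet[Remark~1.1]{Fujii25}, whether the bound $0.441$ extends to basic games. In fact, valid and basic games have the same worst-case PoA for arbitrary submodular welfare (\Cref{cor:submodular}).
\item We determine the PoA of weighted and unweighted affine congestion games exactly (\Cref{thm:weighted,thm:unweighted}), and that of polynomial congestion games asymptotically (\Cref{thm:poly}). The latter exceeds the PoA for Bayes--Nash equilibria by a factor superexponential in the degree.
\end{itemize}

\begin{remark}
We do not determine the numerical value of the PoA for arbitrary submodular welfare. Unweighted congestion resources are not mergeable, so for them we prove tightness only in the two cases listed above. Our congestion games have general action sets and need not be routing games on a network.
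\end{remark}

\subsection{Related work}

Valid and basic utility games are due to \citet{Vet}. The closest work to ours is that of \citet{Fujii25}, whose Bayesian model we use. The idea that an informed mediator can send some players to obstruct others comes from the example there with ratio $0.441$. The complete-information PoA of congestion games was determined by \citet{CK05} and \citet{AAE05} for affine latencies, and by \citet{ADGMS11} for polynomials.

The deviation that resamples the other players' types is the one used by \citet{Rou15b} and \citet{Syr12}. \citet{HST15} and \citet{Fujii23} extended their bounds to certain equilibria that are distributions over strategy profiles, which Bayesian solutions need not be. For complete information, tightness of smoothness was proved by \citet{Rou15a} and \citet{BGR14}, and its connection with duality was developed by \citet{NR10}. We borrow from this line of work the use of a separating line, of two groups of resources with exchanged roles, and of geometrically scaled weights.

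For particular auctions, informed mediators appear in \citet{CKK15} and \citet{JL23}. Information about an unknown state of the world has been studied in routing and coverage games, for example by \citet{NX20}, \citet{KST21}, and \citet{FPM23}. In our setting, the information concerns the other players' private action sets.

The interim load is a sum of reduced-form allocation probabilities in the sense of \citet{Border91}. Our bound on it passes through conditional expectations given independent signals, as studied by \citet{HST22}. \citet{MS14} proved a related convex-order inequality, with a Poisson variable as the extremal case, for independently resampled summands.

\section{Preliminaries}

\subsection{Bayesian resource games}

Each player $i\in[n]$ has a type $\theta_i$ in a finite set $\Theta_i$. Throughout the paper, \emph{the types are independent}. A player of type $\theta_i$ chooses an action from a finite non-empty set $A_i^{\theta_i}$, and we write $A^\theta=\prod_iA_i^{\theta_i}$. An action profile $a$ gives payoffs $v_i(a)$ and social welfare $\vSW(a)$. Costs are treated as negative payoffs.

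\begin{definition}
A \emph{resource} has a set of \emph{usages}, and a \emph{state} $x$ is a finite multiset of usages. The resource yields welfare $W(x)$, where $W(\emptyset)=0$. A user with usage $e$ receives $u(e,x)$ when the other users form the state $x$. We require that
\begin{itemize}
\item[(R1)] $u(e,x+e')\le u(e,x)$ for all $e,e',x$, and
\item[(R2)] $\sum_{e\in x}u(e,x-e)\le W(x)$, with equality if $x$ has one element.
\end{itemize}
The null usage $\bot$ leaves the state unchanged and has $u(\bot,x)=0$. The resource is \emph{mergeable} if for every non-empty state $x$ there is a usage $e$ with $W(\{e\})=W(x)$ and $u(\cdot,\{e\})=u(\cdot,x)$.
\end{definition}

A game \emph{over} a family $\cR$ has a finite list of resources from $\cR$, with repetitions allowed. Each action $a_i$ specifies a usage $a_{ir}$, possibly null, for each resource $r$. With $x_r(a)$ denoting the resulting state, the welfare is $\vSW(a)=\sum_rW_r(x_r(a))$. The game is \emph{valid} if, for all $a$ and $i$,
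\begin{equation}\label{eq:valid}
\sum_{j}v_j(a)\le\vSW(a)\qquad\text{and}\qquad v_i(a)\ge\sum_ru_r(a_{ir},x_r(a_{-i})).
\end{equation}
It is \emph{basic} if the second inequality is always an equality. Basic games are valid by (R2).

\begin{example}[Submodular resources]\label{ex:submodular}
Let $g$ be a monotone submodular function with $g(\emptyset)=0$. The usages are the subsets of its ground set, $W(x)=g(\bigcup_{e\in x}e)$, and $u(e,x)=W(x+e)-W(x)$. These resources are mergeable. The valid and basic games over them are exactly the Bayesian valid and basic utility games of \citet{Fujii25}, with welfare normalized to vanish on the empty set. We assume this normalization throughout.
\end{example}

\begin{example}[Load-concave resources]
The usages are positive reals, and the \emph{load} $|x|$ is their sum. For a concave non-decreasing $h$ with $h(0)=0$, let $W(x)=h(|x|)$ and $u(e,x)=h(|x|+e)-h(|x|)$. The valid games over these resources are the valid utility games with \emph{load-concave} welfare $\sum_rh_r(\sum_ia_{ir})$. A \emph{coverage resource} has the single usage $1$ and $h(t)=\min\{1,t\}$.
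\end{example}

\begin{example}[Congestion resources]
For a non-negative non-decreasing latency $c$, let $W(x)=-|x|\,c(|x|)$ and $u(e,x)=-e\,c(|x|+e)$. The resource is \emph{weighted} if all positive reals are usages, and \emph{unweighted} if $1$ is the only usage. Congestion games are the basic games over these resources. This allows weights to depend on types and resources. We say that a game has \emph{fixed weights} if each player has only one non-null usage.
\end{example}

When usages are numbers, we identify $\bot$ with $0$.

\subsection{Equilibrium concepts}

A mediator is a map $\pi$ that assigns to each type profile $\theta$ a distribution on $A^\theta$. It draws $a\sim\pi(\theta)$ and privately recommends $a_i$ to player $i$.

\begin{definition}
The mediator $\pi$ is a \emph{Bayesian solution} if $a_i$ maximizes $\E[v_i(\cdot,a_{-i})\mid\theta_i,a_i]$ over $A_i^{\theta_i}$ for every $i$ and every pair $(\theta_i,a_i)$ of positive probability. It is a \emph{coarse Bayesian solution} if $\E[v_i(a)]\ge\E[v_i(\sigma_i(\theta_i),a_{-i})]$ for every $i$ and every map $\sigma_i$ with $\sigma_i(\theta_i)\in A_i^{\theta_i}$.
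\end{definition}

Every Bayesian solution is a coarse Bayesian solution. The latter is the strategic-form variant, which is the widest concept in \citet{Fujii25}. We write
\[
\SW(\pi)=\E[\vSW(a)]\qquad\text{and}\qquad\OPT=\E\Bigl[\max_{a\in A^\theta}\vSW(a)\Bigr].
\]
The PoA of a class of games is the infimum of $\SW(\pi)/\OPT$ over its games and equilibria when welfare is non-negative, and the supremum for congestion games. In both cases, a guarantee $\kappa>0$ is the statement $\SW(\pi)\ge\kappa\,\OPT$.

\subsection{The Dickman distribution}

Let $\Pi$ be a Poisson process on $(0,1]$ with intensity $\mathrm{d}t/t$. The sum $D$ of its points has the \emph{Dickman distribution}. We use the following standard facts \citep{ABT03,PW04}.
\begin{itemize}
\item $\ln\E[\rme^{\lambda D}]=\int_0^1(\rme^{\lambda t}-1)\dd t/t$ for all real $\lambda$. In particular, $\E[D]=1$ and $\Var(D)=1/2$.
\item $D$ has the same law as $U(1+D)$, where $U$ is uniform on $[0,1]$ and independent of $D$.
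\item $D$ has a positive density on $(0,\infty)$. It equals $\rme^{-\gamma}$ on $(0,1]$ and $\rme^{-\gamma}(1-\ln t)$ on $[1,2]$, where $\gamma$ is Euler's constant.
\end{itemize}
We also use the Mecke formula \citep[Theorem~4.1]{LP17}. For a Poisson process $\Pi$ with intensity $\mu$, it states that $\E[\sum_{t\in\Pi}F(t,\Pi)]=\int\E[F(t,\Pi+\delta_t)]\,\mu(\mathrm{d}t)$ whenever the integral converges absolutely. Here $\Pi+\delta_t$ is $\Pi$ with the point $t$ added.

\section{Informed smoothness}

We describe what happens on one resource by the following object.

\begin{definition}
A \emph{trial} on a resource consists of independent finite-valued signals $s=(s_1,\dots,s_k)$, a \emph{benchmark} usage $o_j(s)$, possibly null, for each \emph{role} $j\in[k]$, and a state $x(s)$. With $s'$ an independent copy of $s$, define
\[
\val=\E[W(x(s))],\qquad
\opt=\E[W(\{o_1(s),\dots,o_k(s)\})],\qquad
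\dev=\sum_{j=1}^k\E\bigl[u(o_j(s_j,s'_{-j}),x(s))\bigr].
\]
The \emph{slack} of the trial is $\val-\dev$. A family $\cR$ is \emph{$(\kappa,\nu)$-informed smooth} if every trial on every resource in $\cR$ satisfies
\begin{equation}\label{eq:smooth}
\val-\nu(\val-\dev)\ge\kappa\,\opt.
\end{equation}
\end{definition}

With constant signals, \eqref{eq:smooth} is the usual smoothness inequality for a resource. The difference is that the state may now depend on all the signals, while the deviation of a role depends on only one.

\begin{theorem}\label{thm:main}
Let $\cR$ be a family of resources and let $\kappa>0$. Consider the following statements, in which all games have independent types.
\begin{itemize}
\item[(i)] $\cR$ is $(\kappa,\nu)$-informed smooth for some $\nu\ge0$.
\item[(ii)] $\SW(\pi)\ge\kappa\,\OPT$ for every coarse Bayesian solution of every valid game over $\cR$.
\item[(iii)] $\SW(\pi)\ge\kappa\,\OPT$ for every Bayesian solution of every basic game over $\cR$.
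\end{itemize}
Then (i) implies (ii), and (ii) implies (iii). If every resource in $\cR$ is mergeable, the three statements are equivalent.
\end{theorem}

The main step is to turn trials into a game. Some players must create the state $x(s)$ at the mediator's request, and they must be willing to do so. Call a trial \emph{implementable} if one of the following holds.
\begin{itemize}
\item[(a)] The state $x(s)$ always has at most one element.
\item[(b)] The resource is an unweighted congestion resource, and $\E[|x|\,c(|x|)]<\E[|x|]\cdot\E[c(|x|+1)]$.
\end{itemize}
For a finite list of trials, $\val$, $\opt$, $\dev$, and the slack denote sums over the list.

\begin{lemma}\label{lem:realize}
Consider a finite list of implementable trials with positive slack. For every $\epsilon>0$, there are a basic game over their resources, a Bayesian solution $\pi$, and a number $M>0$ such that
\[
|\SW(\pi)/M-\val|\le\epsilon\qquad\text{and}\qquad\OPT/M\ge\opt-\epsilon.
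\]
\end{lemma}

\begin{proof}
Discard signal values of probability zero, and let $b\ge1$ bound the number of elements of the states $x(s)$. We choose a large integer $K\ge b$, then a small $\delta>0$, and then a large integer $m$. The symbol $\eta$ stands for error terms that, for fixed $K$, tend to zero uniformly as $\delta\to0$ and $m\to\infty$. By adding roles with null benchmark usage, assume that every trial has $K$ roles.

\emph{Players and types.}
There are two teams of $K$ players. For each team, each trial, and each of the $K$ cyclic assignments of roles to the team's members, create a \emph{pool} of $m$ copies of the trial's resource. We say that the team owns this pool. Each copy $r$ receives an independent signal vector $s^r$ distributed as in its trial. A player's type lists the signal of their own role on every copy owned by their team. The types are thus independent.

Let $\cG$ be the event that, in every pool, the empirical distribution of the vectors $s^r$ is within $\ell_1$ distance $\delta$ of their law. We take $m$ so large that $\Pr(\cG)\ge1-\delta$.

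\emph{Actions.}
Each player has two kinds of actions.
\begin{itemize}
\item A \emph{benchmark action} uses only the pools of the player's own team. In a pool where the player has role $j$, it plays only values in the range of $o_j$. For each such value $e$ and each signal value $t$, the fraction of copies on which the signal is $t$ and $e$ is played must be within $\delta$ of $\Pr(s_j=t,\ o_j(s)=e)$.
\item A \emph{quota action} uses only the pools of the other team. In each of them, it plays each usage $e$ on exactly $q_e=\lfloor m\,\E[x_e]/K\rfloor$ copies, where $x_e$ is the multiplicity of $e$ in $x(s)$.
\end{itemize}
Quota actions always exist, since $\sum_eq_e\le mb/K\le m$. Set $M=2Km$. On $\cG$, playing $o_j(s^r)$ on every copy is a profile of benchmark actions, and its welfare is $M(\opt+\eta)$. The welfare per copy is bounded for fixed $K$, so $\OPT\ge M(\opt+\eta)$.

\emph{The mediator.}
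Outside $\cG$, the mediator draws its recommendations from a mixed Nash equilibrium of the complete-information game for $\theta$.

On $\cG$, it treats each pool separately and starts from the states $x(s^r)$. Each usage $e$ occurs $Kq_e+\eta m$ times in these states. The mediator deletes surplus occurrences and then inserts missing ones, so that $e$ occurs exactly $Kq_e$ times. It keeps at most one occurrence per copy in case (a) and at most $b$ in case (b). There is room to do so because $\sum_eKq_e\le m\sum_e\E[x_e]$. Only $\eta m$ copies are changed.

For each $e$, the mediator then lists the occurrences of $e$ copy by copy, with the copies sorted by their number of occurrences. It deals this list cyclically to the $K$ members of the team that does not own the pool. Nobody receives the same copy twice, because $b\le K$. Hence every player is recommended a quota action. The whole procedure is carried out after a uniformly random relabeling of the copies, drawn independently for each pool. The resulting mediator $\pi$ has $\SW(\pi)=M(\val+\eta)$.

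\emph{Incentives.}
It suffices to show that obeying is optimal for a player who is also told whether $\cG$ occurred. Outside $\cG$, obeying is optimal even given $\theta$.

Given $\cG$, the pools are independent. Within each pool, the joint law of signals and recommendations is invariant under permutations of the copies. Group the copies of a pool by what the player sees there, which is either their own signal or their own recommendation. Given the player's information, the copies in a group are exchangeable. The expected payoff of a usage on one copy is therefore the expectation of its average payoff over the group. We estimate these averages on $\cG$.

In a pool of the other team, obeying yields $m/K$ times the value of the trial, up to $\eta m$. In case (a), this holds because the player is alone and $u(e,\emptyset)=W(\{e\})$. In case (b), if $m_\ell$ copies have load $\ell$, the player is dealt $\ell m_\ell/K$ of them, up to an error of one. Each trial has $K$ such pools, so obeying yields $m(\val+\eta)$ in total.

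Next consider a benchmark action, and a pool in which the player has role $j$. The average payoff of usage $e$ over the copies with signal $t$ is $\E[u(e,x(s))\mid s_j=t]+\eta$. The payoff from this pool is thus
\[
m\sum_{t,e}\Pr(s_j=t,\ o_j(s)=e)\,\E[u(e,x(s))\mid s_j=t]+\eta m
=m\,\E[u(o_j(s_j,s'_{-j}),x(s))]+\eta m.
\]
The player holds each role of each trial in exactly one pool, so the total is $m(\dev+\eta)$. Since the slack is positive, this is less than the payoff from obeying.

Finally, consider another quota action. In case (a), each recommended usage $e$ earns $u(e,\emptyset)$, which is the maximum by (R1). In case (b), the average latency on the recommended copies is $\E[|x|\,c(|x|)]/\E[|x|]+\eta$. The other copies form at least a $1-b/K$ fraction of the pool, so joining one of them costs $\E[c(|x|+1)]+O(1/K)+\eta$ on average. By (b), this is larger once $K$ is large. In both cases the recommendation is the best quota action, so $\pi$ is a Bayesian solution.
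\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
Assume (i). Let $\pi$ be a coarse Bayesian solution, let $a\sim\pi(\theta)$, and let $a^\theta$ be an optimal profile for each $\theta$. Each resource $r$ carries a trial with signals $\theta_i$, benchmark usages $a^\theta_{ir}$, and state $x_r(a)$. The mediator's randomness can be taken to be finite and independent of $\theta$, and it serves as the signal of one extra role with null usage. For an independent copy $\theta'$ of $\theta$,
\[
\sum_r\val_r=\SW(\pi)\ge\sum_i\E[v_i(a)]\ge\sum_i\E\bigl[v_i\bigl(a_i^{(\theta_i,\theta'_{-i})},a_{-i}\bigr)\bigr]\ge\sum_r\dev_r.
\]
The first inequality is from \eqref{eq:valid}, the second is the incentive constraint averaged over $\theta'$, and the third follows from \eqref{eq:valid} and (R1). The total slack is thus non-negative. Summing \eqref{eq:smooth} over $r$ gives $\SW(\pi)\ge\kappa\sum_r\opt_r=\kappa\,\OPT$, which is (ii). Statement (iii) is a special case of (ii).

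Now assume (iii), and suppose that the resources are mergeable. Merging each state into one usage makes any trial satisfy (a) without changing $\val$, $\opt$, or $\dev$. Consider the convex hull of the points $(\val-\dev,\ \kappa\,\opt-\val)\in\mathbb{R}^2$ over all trials. If it met the open positive quadrant, so would a rational convex combination of these points. Some finite list of trials would then have positive slack and $\val<\kappa\,\opt$, and \Cref{lem:realize} would contradict (iii).

By separation, there are therefore $\lambda_1,\lambda_2\ge0$, not both zero, such that every trial satisfies
\[
\lambda_1(\val-\dev)+\lambda_2(\kappa\,\opt-\val)\le0.
\]
If $W$ vanishes on all resources, (i) holds with $\nu=0$. Otherwise $W(\{e\})\ne0$ for some usage $e$ of some resource, and a trial with one role has positive slack. Indeed, take $o_1=\bot$ and $x=\{e\}$ if $W(\{e\})>0$, and take $o_1=e$ and $x=\emptyset$ if $W(\{e\})<0$. Hence $\lambda_2>0$, and (i) holds with $\nu=\lambda_1/\lambda_2$.
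\end{proof}

\section{Interim load}

Let $s_1,\dots,s_k$ be independent finite-valued signals, and let $X_1,\dots,X_k$ be non-negative functions of $s$. Define their \emph{load} and \emph{interim load} by
\[
Y=\sum_jX_j\qquad\text{and}\qquad Z=\sum_j\E[X_j\mid s_j].
\]
The two have the same mean, but $Z$ can fluctuate when $Y$ is constant. The following classical approximation of the Dickman distribution turns out to be extremal.

\begin{example}[Record benchmark]\label{ex:record}
Role $j\in[k]$ is \emph{active} with probability $1/j$, and its signal $s_j\in\{0,1\}$ indicates whether it is. The active role with the largest index wins, and $X_j$ indicates that $j$ wins. Role $1$ is always active, so $Y=1$. An active role $j$ wins with probability $\prod_{i>j}(1-1/i)=j/k$, so the interim load is $Z_k=\sum_j(j/k)s_j$. For every real $\lambda$,
\[
\ln\E[\rme^{\lambda Z_k}]=\sum_{j=1}^k\ln\Bigl(1+\frac{\rme^{\lambda j/k}-1}{j}\Bigr)\longrightarrow\int_0^1\frac{\rme^{\lambda t}-1}{t}\dd t.
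\]
Hence $\E[\psi(Z_k)]\to\E[\psi(D)]$ for every $\psi$ of polynomial growth with countably many discontinuities.
\end{example}

\subsection{A coupling with the Poisson process}

\begin{lemma}\label{lem:coupling}
Let $G$ be a real function of $s$, let $g_j=\E[G\mid s_j]$, and let $Q$ be the non-decreasing quantile function of $\max_jg_j$. Then $s$ can be coupled with $\Pi$ so that every bounded measurable $w\ge0$ satisfies
\[
\E\Bigl[G\sum_{t\in\Pi}t\,w(t)\Bigr]\ge\int_0^1Q(t)w(t)\dd t.
\]
\end{lemma}

\begin{proof}
Let $y_1<\dots<y_L$ be the values that $\max_jg_j$ takes with positive probability, and let $F_j$ be the distribution function of $g_j$. Put $t_0=0$ and $t_\ell=\prod_jF_j(y_\ell)$, so that $Q=y_\ell$ on $(t_{\ell-1},t_\ell]$. By independence, $y_1=\max_j\min g_j$, and $\max\{y_1,g_j\}$ takes values in $\{y_1,\dots,y_L\}$. Since $\E[g_j]=\E[G]$ for every $j$, we have $\E[G]\ge y_1$.

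For $\ell\ge2$, independently give each point of $\Pi$ in $(t_{\ell-1},t_\ell]$ a label, which is $j$ with probability
\[
\frac{\ln(F_j(y_\ell)/F_j(y_{\ell-1}))}{\ln(t_\ell/t_{\ell-1})}.
\]
The points in $(0,t_1]$ receive no label. Let $H_j$ be the maximum of $y_1$ and the values $Q(t)$ at the points labeled $j$. Points with different labels form independent Poisson processes, so the $H_j$ are independent. The number of points above $t_\ell$ labeled $j$ is Poisson with mean $-\ln F_j(y_\ell)$. Thus $\Pr(H_j\le y_\ell)=F_j(y_\ell)$, and $H_j$ has the law of $\max\{y_1,g_j\}$. Independently for each $j$, draw $s_j$ from its law conditioned on $\max\{y_1,g_j\}=H_j$. This defines the coupling.

By the Mecke formula, the left-hand side of the claim equals $\int_0^1w(t)\,\E^t[G]\dd t$. Here $\E^t$ refers to the same construction with a point added at $t$ and labeled by the same rule. If $t\le t_1$, the law of $s$ is unchanged, so $\E^t[G]=\E[G]\ge y_1=Q(t)$. If $t>t_1$ and the added point has label $j$, then $g_j=H_j\ge Q(t)$. The other signals keep their law and remain independent of $s_j$, so the conditional expectation of $G$ given $s_j$ is still $g_j$. Hence $\E^t[G]\ge Q(t)$ in this case too.
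\end{proof}

\subsection{Bounds on the interim load}

\begin{lemma}\label{lem:dickman}
Let $\phi\colon[0,\infty)\to\mathbb{R}$ be convex, locally Lipschitz, and of polynomial growth, with $\phi(0)=0$. If $Y\le1$, then $\E[\phi(Z)]\le\E[Y]\cdot\E[\phi(D)]$.
\end{lemma}

\begin{proof}
We may assume that $\phi$ is continuously differentiable, by approximating it with $\frac1\epsilon\int_0^\epsilon(\phi(z+t)-\phi(t))\dd t$. Let $q=\E[Y]$, and let $D_q$ be the sum of the points of $\Pi$ in $(1-q,1]$. Apply \Cref{lem:coupling} with $G=\phi'(Z)$ and with $w$ the indicator of $(1-q,1]$. This gives
\[
\E[GZ]=\sum_j\E[g_jX_j]\le\E\Bigl[Y\max_jg_j\Bigr]\le\int_{1-q}^1Q(t)\dd t\le\E[GD_q],
\]
where the middle inequality holds because $Y\in[0,1]$ has mean $q$. By convexity, $\phi(D_q)\ge\phi(Z)+G(D_q-Z)$, and so $\E[\phi(Z)]\le\E[\phi(D_q)]$.

It remains to show that $\Phi(q)=\E[\phi(D_q)]$ satisfies $\Phi(q)\le q\,\Phi(1)$. The function $\Phi$ is continuous and $\Phi(0)=0$, so it suffices to prove that it is convex. As $q$ increases, $D_q$ jumps by $t=1-q$ at rate $1/t$. For $q<1$, differentiating twice gives
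\begin{align*}
\Phi'(q)&=t^{-1}\,\E[\phi(D_q+t)-\phi(D_q)],\\
\Phi''(q)&=t^{-2}\,\E[\phi(D_q+2t)-\phi(D_q+t)-t\phi'(D_q+t)].
\end{align*}
The last expression is non-negative because $\phi$ is convex.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\xi=\rme/(\rme-1)$. Without any bound on $Y$, we have $\E[Z^2]\le\xi\,\E[Y^2]$. Moreover, $\E[Z^p]\le B_p\,\E[Y^p]$ for every integer $p\ge1$, where $B_p$ is the $p$th Bell number.
\end{lemma}

\begin{proof}
Apply \Cref{lem:coupling} with $G=Z$ and $w=Q$, and put $S=\sum_{t\in\Pi}tQ(t)$. Since $\int_0^1\mathrm{d}t/(\xi-t)=1$, the Cauchy--Schwarz inequality gives
\[
\E[S^2]=\Bigl(\int_0^1Q\dd t\Bigr)^2+\int_0^1tQ^2\dd t\le\int_0^1(\xi-t)Q^2\dd t+\int_0^1tQ^2\dd t=\xi\|Q\|_2^2.
\]
Thus $\|Q\|_2^2\le\E[ZS]\le\sqrt\xi\,\|Z\|_2\|Q\|_2$, and so $\|Q\|_2\le\sqrt\xi\,\|Z\|_2$. The first claim follows from
\[
\E[Z^2]=\sum_j\E[g_jX_j]\le\E\Bigl[Y\max_jg_j\Bigr]\le\|Y\|_2\|Q\|_2.
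\]

For the second claim, let $z_j=\E[X_j\mid s_j]$. Jensen's inequality gives $\sum_j\E[z_j^\ell]\le\E[Y^\ell]\le\E[Y^p]^{\ell/p}$ for $1\le\ell\le p$. Expand $Z^p$, and group the terms by the partition of $[p]$ that records which indices coincide. By independence, each of the $B_p$ partitions contributes at most $\E[Y^p]$.
\end{proof}

\section{Price of anarchy in Bayesian valid utility games}

\subsection{For load-concave welfare}

As $\tau$ grows, $\Pr(D>\tau)$ falls continuously from $1$ to $0$, while $\E[D\mathbf 1_{D\le\tau}]$ rises from $0$ to $1$. Define $\tau$ and $\alpha$ by their unique crossing:
\begin{equation}\label{eq:alpha}
\alpha=\Pr(D>\tau)=\E[D\mathbf 1_{D\le\tau}].
\end{equation}
Substituting the density shows that $\tau=1.1458\ldots$ is the root in $[1,2]$ of
\[
2\tau+\tfrac34\tau^2-\tfrac54-\bigl(\tau+\tfrac12\tau^2\bigr)\ln\tau=\rme^\gamma,
\]
and that $\alpha=1-\rme^{-\gamma}(2\tau-1-\tau\ln\tau)=0.3623\ldots$.

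\begin{theorem}\label{thm:valid}
In a Bayesian valid utility game with load-concave welfare and independent types, every coarse Bayesian solution has welfare at least $\alpha\,\OPT$. The constant $\alpha$ cannot be increased, even for Bayesian solutions of basic utility games with coverage welfare.
\end{theorem}

\begin{proof}
We show that load-concave resources are $(\alpha,\frac1{1+\tau})$-informed smooth, that is,
\begin{equation}\label{eq:concave}
\tau\,\val+\dev\ge(1+\tau)\alpha\,\opt.
\end{equation}
This inequality is linear in $h$. On the finitely many loads that occur in a trial, $h$ agrees with a non-negative combination of functions $\min\{B,\cdot\}$. After rescaling, we may therefore assume that $h=\min\{1,\cdot\}$.

Put $X_j=o_j/\max\{1,\sum_io_i\}$. Then $X_j\le\min\{1,o_j\}$, $Y\le1$, and $\E[Y]=\opt$. Since
\[
u(e,x)=\min\{e,1-W(x)\}\ge(1-W(x))\min\{1,e\},
\]
we have $\dev\ge\E[(1-W(x))Z]$. Therefore,
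\begin{align*}
\tau\,\val+\dev
&\ge\E[\tau W(x)+(1-W(x))Z]\\
&\ge\E[\min\{\tau,Z\}]\tag{since $0\le W(x)\le1$}\\
&\ge\opt\cdot\E[\min\{\tau,D\}]\tag{\Cref{lem:dickman} with $\phi=-\min\{\tau,\cdot\}$}\\
&=(1+\tau)\alpha\,\opt.\tag{by \eqref{eq:alpha}}
\end{align*}
This proves \eqref{eq:concave}, and \Cref{thm:main} gives the guarantee.

For tightness, fix $\tau'<\tau$ and use the record benchmark on a coverage resource. Let $x=\{1\}$ if $Z_k>\tau'$, and let $x=\emptyset$ otherwise. This trial satisfies (a) and has $\opt=1$. As $k\to\infty$,
\[
\val\to\Pr(D>\tau')>\alpha\qquad\text{and}\qquad\dev\to\E[D\mathbf 1_{D\le\tau'}]<\alpha.
\]
The slack is thus positive for large $k$. By \Cref{lem:realize}, the PoA for Bayesian solutions of basic coverage games is at most $\Pr(D>\tau')$. Letting $\tau'\uparrow\tau$ completes the proof.
\end{proof}

\subsection{For submodular welfare}

\begin{corollary}\label{cor:submodular}
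Consider arbitrary monotone submodular welfare and independent types. The worst-case PoA is the same for valid and basic utility games, and the same for Bayesian solutions and coarse Bayesian solutions. The common value lies in $[(1-1/\rme)/2,\ \alpha]$.
\end{corollary}

\begin{proof}
The resources of \Cref{ex:submodular} are mergeable. By \Cref{thm:main}, the largest and the smallest of the four values coincide. The lower bound is the guarantee of \citet[Section~4.1]{Fujii25} for coarse Bayesian solutions of valid utility games, and the upper bound follows from \Cref{thm:valid}.
\end{proof}

\section{Price of anarchy in Bayesian congestion games}

In this section, latencies are polynomials with non-negative coefficients. We identify a state with its load and take $X_j=o_j$. For a trial with latency $c$, write
\[
C=-\val=\E[x\,c(x)],\qquad C^*=-\opt=\E[Yc(Y)],\qquad C'=-\dev.
\]
The slack is $C'-C$, and informed smoothness reads
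\begin{equation}\label{eq:cost}
C+\nu(C'-C)\le\kappa\,C^*.
\end{equation}
This is linear in $c$, so it suffices to check it for monomials. For unweighted resources, $C'=\E[Z\,c(x+1)]$. In the other direction, \Cref{lem:realize} shows that the PoA is at least $C/C^*$ for any list of implementable trials with positive slack.

\subsection{For weighted affine games}

\begin{theorem}\label{thm:weighted}
For weighted affine congestion games with independent types, the PoA for Bayesian solutions and for coarse Bayesian solutions is
\[
\frac{3\rme-2+\sqrt{5\rme^2-4\rme}}{2(\rme-1)}=3.2768\ldots.
\]
The value is the same for games with fixed weights.
\end{theorem}

\begin{proof}
The stated number is $\zeta^2$, where $\zeta>0$ solves $\zeta^2=\sqrt\xi\,\zeta+1$. For $c(x)=x$, \Cref{lem:moments} gives
\[
C'=\E[Zx]+\sum_j\E[X_j^2]\le\sqrt{\xi\,C^*C}+C^*\le\frac{\sqrt\xi}{2\zeta}\,C+\Bigl(1+\frac{\sqrt\xi\,\zeta}{2}\Bigr)C^*.
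\]
For $c(x)=1$, we have $C'=C^*$, so the final bound holds as well. With $\mu=\sqrt\xi/(2\zeta)<1$, this bound is $C'\le\mu C+(1-\mu)\zeta^2C^*$. It is \eqref{eq:cost} with $\nu=1/(1-\mu)$ and $\kappa=\zeta^2$.

For tightness, let $c(x)=x$ and $w(t)=1/(\xi-t)$. Modify the record benchmark so that role $j$ has usage $w(j/k)$ when it wins. Each role wins with probability $1/k$, and $Z=\sum_j(j/k)w(j/k)s_j$. Since $\int_0^1w\dd t=\int_0^1(\xi-t)w^2\dd t=1$, as $k\to\infty$ we have
\[
C^*\to\int_0^1w^2\dd t\qquad\text{and}\qquad
\E[Z^2]\to1+\int_0^1tw^2\dd t=\xi\int_0^1w^2\dd t.
\]
Fix $0<\zeta'<\zeta$, and let the state be a single usage of weight $\zeta'Z/\sqrt\xi$. Then $C/C^*\to\zeta'^2$ and $C'/C^*\to\sqrt\xi\,\zeta'+1>\zeta'^2$. The trial satisfies (a) and has positive slack for large $k$, so the PoA is at least $\zeta'^2$. Now let $\zeta'\uparrow\zeta$. The conversion to fixed weights is given in \Cref{app:proofs}.
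\end{proof}

\subsection{For unweighted affine games}

Let $\lfloor t\rceil$ be the integer nearest to $t$, and let $\|t\|=|t-\lfloor t\rceil|$. Define
\begin{equation}\label{eq:beta}
\beta=\min_{1\le a\le2}R(a),\qquad\text{where}\quad R(a)=\frac{\frac32a^2+2a-\E[\|aD\|^2]}{2a-1}.
\end{equation}
The following estimates are proved in \Cref{app:proofs}.

\begin{lemma}\label{lem:numerics}
We have $3.13<\beta<3.16$. Every minimizer $a$ in \eqref{eq:beta} lies in $(1.2,1.6)$ and satisfies $\Var(\lfloor aD\rceil)<\E[\lfloor aD\rceil]$.
\end{lemma}

\begin{theorem}\label{thm:unweighted}
For unweighted affine congestion games with independent types, the PoA for Bayesian solutions and for coarse Bayesian solutions is $\beta$.
\end{theorem}

\begin{proof}
Let $a$ be a minimizer, let $\nu=2a/(2a-1)\in[1,2]$, and define
\[
\phi(z)=\max_{x\in\mathbb{Z}_{\ge0}}\bigl(2az(x+1)-x^2\bigr)=a^2z^2+2az-\|az\|^2.
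\]
The maximum is attained at $x=\lfloor az\rceil$. Thus $\phi$ is convex, $\phi(0)=0$, and $\phi'(z)\le2a^2z+3a$. Put $A=\E[\phi(D)]=(2a-1)\beta$.

\emph{The guarantee.}
For $c(x)=1$, the left-hand side of \eqref{eq:cost} is at most $\nu C^*\le\beta C^*$. For $c(x)=x$, it is at most $\E[\phi(Z)]/(2a-1)$. It thus suffices to prove that
\begin{equation}\label{eq:phi}
\E[\phi(Z)]\le A\,\E[Y^2].
\end{equation}
Write $X_j=X_j'+X_j''$, where $X_j'$ indicates that $j$ is the smallest index with $X_j=1$. Define $Y',Y'',Z',Z''$ accordingly, and let $\mu=\E[Y'']$. Since $Y'\le1$, \Cref{lem:dickman} gives $\E[\phi(Z')]\le A\,\E[Y']$.

The $j$th summand of $Z'+Z''/2$ is at most $1$, and the other summands are independent of $s_j$. Hence $\E[Z'+Z''/2\mid s_j]\le2+\mu/2$ for each $j$. Integrating the bound on $\phi'$ from $Z'$ to $Z$ now gives
\[
\E[\phi(Z)-\phi(Z')]\le\E\bigl[Z''\bigl(2a^2(Z'+Z''/2)+3a\bigr)\bigr]\le\mu(4a^2+3a+a^2\mu).
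\]
On the other hand, $Y''$ is integer-valued, so
\[
\E[Y^2]-\E[Y']=\E[Y''^2+2Y'']\ge\mu\max\{3,2+\mu\}\ge\mu(5+\mu)/2.
\]
For $a\in[1,2]$, the bound $A\ge\frac32a^2+2a-\frac14$ implies $5A/2\ge4a^2+3a$ and $A/2\ge a^2$. Combining these inequalities proves \eqref{eq:phi}.

\emph{Tightness.}
As a function of $\nu$, the quantity $R(a)$ equals $\E[\max_x(x^2+\nu(D(x+1)-x^2))]$. The maximizer $x=\lfloor aD\rceil$ is almost surely unique. By dominated convergence, the derivative in $\nu$ is therefore $\E[D(x+1)-x^2]$. It vanishes at the minimizer, which is interior by \Cref{lem:numerics}. Hence
\[
\E[D(x+1)]=\E[x^2]=\beta.
\]
Use the record benchmark with $c(x)=x$ and state $\lfloor aZ_k\rceil$. Then $C^*=1$, and both $C$ and $C'$ tend to $\beta$. For this latency, (b) says that the variance of the load is less than its mean. By \Cref{lem:numerics}, it holds for large $k$.

Take $L$ copies of this trial, together with one trial that has a single role, $o_1=1$, and the empty state. The last trial has $C=0$ and $C^*=C'=1$. For large $k$, the list has positive slack, and its ratio $C/C^*$ tends to $L\beta/(L+1)$. Letting $L\to\infty$ completes the proof.
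\end{proof}

\subsection{For polynomial games}

\begin{theorem}\label{thm:poly}
Consider congestion games with independent types and polynomial latencies of degree at most $d$ with non-negative coefficients. As $d\to\infty$, the PoA for Bayesian solutions and for coarse Bayesian solutions is
\[
\left(\frac{(1+o(1))\,d}{\ln\ln d}\right)^{d+1}
\]
in both the weighted and the unweighted case.
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1)$.

\emph{The guarantee, for weighted games.}
Let $T=(1+\epsilon)d/\ln\ln d$ and $\Lambda=\rme^{d/T}=(\ln d)^{1/(1+\epsilon)}$. Consider $c(x)=x^p$ with $0\le p\le d$. Distinguishing the cases $x\le Te$ and $x>Te$ gives
\[
(x+e)^p\le(T+1)^de^p+\Lambda x^p
\]
for every usage $e$. Hence $C'\le(T+1)^dC^*+\Lambda\,\E[Zx^p]$. We also have $2\Lambda Zx^p-x^{p+1}\le(2\Lambda Z)^{p+1}$. By \Cref{lem:moments},
\[
2C'-C\le\bigl(2(T+1)^d+(2\Lambda)^{d+1}B_{d+1}\bigr)C^*,
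\]
which is \eqref{eq:cost} with $\nu=2$. The Bell numbers satisfy $B_p\le(p/\ln(p+1))^p$ \citep{BT10}. Since $\Lambda/\ln d=o(1/\ln\ln d)$, the coefficient of $C^*$ is at most $((1+o(1))T)^{d+1}$.

\emph{Tightness, for unweighted games.}
Let $c(x)=x^d$, and put
\[
y=\left\lfloor\frac{(1-\epsilon)d}{\ln\ln d}\right\rfloor\qquad\text{and}\qquad z=\left\lceil\frac{d}{\ln d\,\ln\ln d}\right\rceil.
\]
Use the record benchmark with $k=2z$ roles. All roles are active with probability $q=1/k!=\rme^{-o(d)}$, and on this event $Z_k\ge z$. Let the load be $y$ on this event and $z$ otherwise. Since $y/z\to\infty$, for large $d$ we have
\[
qy^{d+1}\le C\le2qy^{d+1}.
\]
Moreover, $(1+1/y)^d=(\ln d)^{1/(1-\epsilon)+o(1)}$, while $y/z\le\ln d$. Thus $z(y+1)^d\ge3y^{d+1}$ for large $d$. Both $C'$ and $\E[x]\cdot\E[c(x+1)]$ are at least $qz(y+1)^d$, and hence exceed $C$. The trial therefore has positive slack and satisfies (b). As $C^*=1$, the PoA is at least $qy^{d+1}=((1-o(1))y)^{d+1}$.

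Since $\epsilon$ was arbitrary, the two bounds prove the theorem.
\end{proof}

\appendix

\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Fixed weights in \Cref{thm:weighted}]
We first refine \Cref{lem:realize}. Consider a list of congestion trials satisfying (a) in which each role has only one non-null usage, called its weight. For a weight $w$, let $\val_w$ be the contribution to $\val$ of the states equal to $\{w\}$. Let $\dev_w$ be the contribution to $\dev$ of the roles of weight $w$. Suppose that $\val_w>\dev_w$ for every weight that occurs in the list.

Give each team $K$ players of each weight, and pad each trial to $K$ roles of each weight. Rotate the roles within all weight classes simultaneously, so that there are still $K$ pools per team and trial. The quota actions of a player of weight $w$ involve only the usage $w$, and the occurrences of $w$ are dealt only to players of that weight. As in the proof of \Cref{lem:realize}, such a player earns $m(\val_w+\eta)$ by obeying and $m(\dev_w+\eta)$ from a benchmark action. The other estimates are unchanged. Hence the lemma holds with a game that has fixed weights.

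Now take the trial from the proof of \Cref{thm:weighted}, which has positive slack. Round its finitely many positive weights to integer powers of some $\omega>1$. If $\omega$ is close enough to $1$, the slack stays positive and $C/C^*$ changes arbitrarily little. Suppose that the exponents lie in $[-J,J]$.

For $\ell=1,\dots,L$, take a copy of this trial with weights multiplied by $\omega^\ell$ and with latency $c(x)=\omega^{-2\ell}x$. This scaling preserves all costs. For $J<i\le L-J$ and $w=\omega^i$, the difference $\val_w-\dev_w$ for the list equals the slack of the rounded trial, so it is positive.

At most $4J$ other weights occur, and their differences are bounded independently of $L$. For each of them, add a trial with the empty state and one role that always uses that weight. Choose its linear latency so that $C^*=C'$ is a sufficiently large constant independent of $L$. All the differences are now positive. The list has ratio $LC/(LC^*+O(1))$, which tends to $C/C^*$ as $L\to\infty$.
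\end{proof}

\begin{proof}[Proof of \Cref{lem:numerics}]
Fix $a\in[1,2]$. Put $T=aD$, $r(t)=t-\lfloor t\rceil$, and $\sigma=\E[r(T)^2]$. By the distributional identity for $D$, we may take $T$ to be uniform on $[0,\ell]$ given a random variable $\ell\ge a$. Direct integration gives
\[
\int_0^\ell r\dd t=\frac{r(\ell)^2}{2},\qquad
\int_0^\ell r^2\dd t=\frac{\ell}{12}+\frac{r(\ell)^3}{3}-\frac{r(\ell)}{12},\qquad
\int_0^\ell t\,r\dd t=\frac{\ell\,r(\ell)^2}{2}-\frac12\int_0^\ell r^2\dd t.
\]
For $|r|\le1/2$, we have $|r^3/3-r/12|\le1/(36\sqrt3)<1/60$. Since $\ell\ge1$, the second identity gives $1/15\le\sigma\le1/10$.

It follows that $R(1.45)<3.152$ and that
\[
R(a)\ge\underline R(a):=\frac{1.5a^2+2a-0.1}{2a-1}.
\]
We have $\underline R>3.13$, because $1.5a^2-4.26a+3.03$ has negative discriminant. Moreover, $\underline R$ is convex and exceeds $3.154$ at both $1.2$ and $1.6$, while $\underline R(1.45)<3.152$. This proves the bounds on $\beta$ and on its minimizers.

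The first and third identities give $\E[r(T)]=\E[r(\ell)^2/(2\ell)]\le1/(8a)$ and
\[
\Cov(T,r(T))=\tfrac12\,\E[r(\ell)^2(1-a/\ell)]-\tfrac\sigma2\ge-\tfrac\sigma2.
\]
Since $\lfloor T\rceil=T-r(T)$, we obtain
\[
\E[\lfloor T\rceil]\ge a-\frac1{8a}\qquad\text{and}\qquad\Var(\lfloor T\rceil)\le\frac{a^2}{2}+2\sigma\le\frac{a^2}{2}+\frac15.
\]
For $a\in[1.2,1.6]$, we have $a-a^2/2\ge0.32>1/5+1/(8a)$, which proves the last claim.
\end{proof}

\end{document}
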